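\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Generalization Guarantees of Gradient Descent for Deep\\ Neural Networks at Nearly Optimal Width}
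\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Lei, Wang, Ying and Zhou bounded the excess risk of gradient descent (GD) on three-layer neural networks (NNs) with scaling parameter $c>1/2$ and width $m\gtrsim(\eta T)^4+(\eta T)^{1/(4c-2)}$, where $\eta$ is the step size and $T$ is the number of iterations. We prove a bound of the same form for every fixed depth, every $c\in[1/2,1]$, and both GD and stochastic gradient descent (SGD). Up to logarithms, NNs with at least three layers only need $m\gtrsim\eta T+(\eta T)^{2/(4c-1)}$, in any input dimension, and Gaussian initialization is allowed. At $c=1/2$ we further show that label noise requires no extra width. For a regression function realized at bounded distance from the initialization, the rate $O(1/\sqrt n)$ is reached at width $\tO(\sqrt n)$, and the noiseless rate $\tO(1/n)$ at width $\tO(n)$. Lower bounds show that these widths are optimal up to logarithms, at every depth of at least three, in the worst case over admissible initializations.
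\end{abstract}

\section{Introduction}
How wide must a neural network be for gradient methods to find a good predictor? Norm-based capacity bounds \cite{bartlett} do not say which network the algorithm returns. The neural tangent kernel (NTK) approach \cite{jacot,chizat} does describe the trajectory. For least squares it gives minimax rates for two-layer NNs at moderate width \cite{nguyen}. It has recently been extended to deep NNs \cite{zhou-smooth,zhou-relu}, at a much higher cost in width. With smooth activations, $n$ samples and input dimension $d$, the rate $1/\sqrt n$ for a target in the NTK space is obtained in \cite{zhou-smooth} at width $dn^{5/2}$ for GD and $dn^3$ for SGD.

A second line of work uses algorithmic stability \cite{hardt,leiying} to compare the trained network with the best network of the same width. For two-layer NNs, \cite{richards} required $m\gtrsim(\eta T)^5$ and \cite{leijin} required $m\gtrsim(\eta T)^3$. Wang et al.\ \cite{wang} treated a general scaling $m^{-c}$ and three-layer NNs. They asked whether the analysis extends to SGD, to three-layer NNs with $c=1/2$, and to risk minimizers of larger norm. For the logistic loss with noisy labels, \cite{taheri} handled $N$ hidden layers at width $n^{3N+3}$.

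\medskip\noindent\textbf{Contributions.} We study least squares with an arbitrary fixed number of trained hidden layers.
\begin{itemize}[leftmargin=*]
\item We prove an oracle inequality for the last iterate of GD and SGD, for all $c\in[1/2,1]$. It implies the excess risk bounds of \cite{wang}, up to an additive $O(1/n)$, under a polynomially weaker width condition.
\item At $c=1/2$ the required width is governed by the distance to the regression function instead of the total risk. This lowers the width for the rate $1/\sqrt n$ from $\tO(n)$ to $\tO(\sqrt n)$, and it gives faster rates when the effective dimension is small. The main new tool is a dimension-free bound, uniform over a ball, on the correlation between the noise and the change in the gradient of a deep NN.
\item We prove matching lower bounds. For three-layer NNs we also find the exact range of the complexity parameter of \cite{wang} in which the rate $1/\sqrt n$ can be guaranteed.
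\end{itemize}

\section{Problem Formulation}
Let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $P$ on $\cX\times\R$, where $\cX\subseteq\R^d$. Write $P_X$ for the law of $x$ and $f^*(x)=\E[y|x]$. The population and empirical risks are
\[
L(f)=\tfrac12\E(f(x)-y)^2,\qquad L_S(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2 .
\]
The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), $\|\cdot\|_{op}$ is the spectral norm, and $\|v\|_M^2=\langle v,Mv\rangle$.

\medskip\noindent\textbf{Multi-layer NNs.} Fix $N\ge1$, $c\in[1/2,1]$ and output weights $a\in\{\pm1\}^m$. The trained weights are $W=(W^{(1)},\dots,W^{(N)})$, with $W^{(1)}\in\R^{m\times d}$ and $W^{(l)}\in\R^{m\times m}$ for $l\ge2$. The network is
\[
h^1=\sigma(W^{(1)}x),\qquad h^l=\sigma(m^{-c}W^{(l)}h^{l-1})\quad(2\le l\le N),\qquad f_W(x)=m^{-c}\langle a,h^N\rangle .
\]
The cases $N=1,2$ are the two-layer and three-layer NNs of \cite{wang}. We write $L(W)=L(f_W)$, $L_S(W)=L_S(f_W)$ and $\ell(W;z)=\frac12(f_W(x)-y)^2$. We also put
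\[
h^0=\sqrt m\,x,\qquad u^l=m^{-1/2}W^{(l)}h^{l-1},\qquad
\kappa=\begin{cases}m^{1/2-c},&N=1,\\ m^{1-2c},&N\ge2.\end{cases}
\]

\begin{definition}[GD and SGD]
Starting at $W_0$, GD sets $W_{t+1}=W_t-\eta\nabla L_S(W_t)$. SGD sets $W_{t+1}=W_t-\eta\nabla\ell(W_t;z_{i_t})$, where the $i_t$ are independent and uniform on $\{1,\dots,n\}$.
\end{definition}

Expectations are over $S$ and the indices $i_t$, with $W_0$ fixed. We assume $m,n\ge2$ and $\eta T\ge1$, and set
\[
\lambda=1/(\eta T),\qquad \tau=\kappa^2\eta T,\qquad \iota=\log(emnT).
\]

\noindent\textbf{Target of Analysis.} We bound $\E L(W_T)-L(U)$ for any comparator $U$ that does not depend on $S$. When a minimizer of $L$ exists we denote it by $W^*$ and put
\[
\Lambda_\lambda=\min_W\{L(W)+\tfrac\lambda2\|W-W_0\|^2\}-L(W^*).
\]
The analysis uses the tangent model $\bar f_V=f_{W_0}+\langle\phi,V\rangle$, where $\phi(x)=\nabla f_{W_0}(x)$. Its loss and risks are $\bar\ell$, $\bar L$ and $\bar L_S$. Let $V_t$ be the iterates of GD on $\bar L_S$ with step size $\eta$ and $V_0=0$. Let $V_\lambda$ minimize $F(V)=\bar L(V)+\frac\lambda2\|V\|^2$. Then
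\begin{equation}\label{eq:dec}
\E L(W_T)-L(U)=\E[L(W_T)-\bar L(V_T)]+[\E\bar L(V_T)-F(V_\lambda)]+[F(V_\lambda)-L(U)].
\end{equation}
We call these terms the \emph{coupling error}, the \emph{estimation error} and the \emph{approximation error}. We further write
\[
\rho=\sup_x\|\phi(x)\|^2,\qquad \Sigma=\E[\phi(x)\phi(x)^\top],\qquad d_\lambda=\tr\big(\Sigma(\Sigma+\lambda I)^{-1}\big).
\]

\begin{ass}[Activation function]\label{a1}
$\sigma$ is twice differentiable and $|\sigma|,|\sigma'|,|\sigma''|\le B$.
\end{ass}
\begin{ass}[Inputs and labels]\label{a2}
$\|x\|\le c_x$ and $|y|\le c_y$.
\end{ass}
\begin{ass}[Initialization]\label{a3}
$\|W_0^{(l)}\|_{op}\le c_W\sqrt m$ for $l\ge2$. There are numbers $\beta,c_0\ge1$ and a set $\cX_0$ with $P_X(\cX_0)\ge1-(mn)^{-2}$ such that, at $W=W_0$ and for $x\in\cX_0$, we have $\ell(W_0;z)\le c_0$ and
\[
\Big|\frac{\partial u^{l'}_j}{\partial h^l_k}\Big|\le\frac\beta{\sqrt m},\qquad
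\Big|\frac{\partial f}{\partial h^l_k}\Big|\le\frac{\kappa\beta}{\sqrt m}\qquad(1\le l<l'\le N,\ 1\le j,k\le m).
\]
\end{ass}

The last condition says that no single neuron strongly influences a later one. It is vacuous for $N=1$. Some statements also require $\sigma''$ to be Lipschitz, which holds for the sigmoid and for $\tanh$.

Constants $C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $N,B,c_x,c_y,c_W$ and, where it is assumed finite, the Lipschitz constant of $\sigma''$. In the corollaries they may also depend on $\sigma$ and on the fixed parameters named there. The notation $\tO$ hides logarithmic factors. Lemma~\ref{lem:grad} gives $\rho\lesssim\kappa^2$. The next proposition, proved in Appendix~\ref{app:init}, shows that the usual initializations are admissible.

\begin{proposition}\label{prop:init}
Let Assumptions~\ref{a1} and \ref{a2} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
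\item If $\|W_0^{(l)}\|_{op}\le c_W$ for $l\ge2$ and $\ell(W_0;z)\le c_0$, then Assumption~\ref{a3} holds with $\beta\lesssim1$.
\item Fix $P_X$. Let $m$ be even, let $a_{k+m/2}=-a_k$ for $k\le m/2$, and let $W_0$ have independent standard Gaussian entries. With probability at least $1-(mn)^{-1}-Ne^{-m/2}$, Assumption~\ref{a3} holds with $c_W=5$ and $\beta^2,c_0\lesssim\log(mn)$.
\item Part (b) also holds for the \emph{mirrored} initialization, in which the last $m/2$ rows of $W_0^{(N)}$ are replaced by the first $m/2$. In this case $f_{W_0}=0$ and $c_0\lesssim1$.
\end{enumerate}
\end{proposition}

\section{Main Results}
\subsection{Deep Neural Networks with Scaling Parameters}
Our main theorem is proved in Appendix~\ref{app:risk}.

\begin{theorem}[Excess population risk]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $\eta\rho\le1/2$ and $\tau\le n$. Fix a comparator $U$ and a number
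\[
\cE\ \ge\ \frac\tau nL(U)+\frac{\|U-W_0\|^2}{\eta T}+\frac{c_0}n .
\]
Define $\cA$ in either of the following ways:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\cA=L(U)$;
\item $\cA=L(U)-L(f^*)+\frac1{\eta T}$, provided that $c=1/2$ and $\sigma''$ is Lipschitz.
\end{enumerate}
Suppose that, for a sufficiently large constant $C$,
\begin{equation}\label{eq:width}
m\ge C\beta^2\iota^{11}\,\eta T(1+\tau)(\cA+\cE).
\end{equation}
Then GD satisfies
\[
\E L(W_T)-L(U)\lesssim\cE .
\]
The same bound holds for SGD if, in addition,
\begin{equation}\label{eq:sgd}
T\ge C\iota^8\,\tau(\tau+c_0/\cE).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with \cite{wang}]
Let $\beta,c_0=O(1)$. This covers the regime $\|W_0\|=O(1)$ in which \cite{wang} derives its rates. Take $U$ to be the minimizer in the definition of $\Lambda_\lambda$. Then $L(U)\le L(W^*)+\Lambda_\lambda$ and $\lambda\|U-W_0\|^2\le2\Lambda_\lambda$, so part (a) gives
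\begin{equation}\label{eq:old}
\E L(W_T)-L(W^*)\lesssim\frac{\kappa^2\eta T}nL(W^*)+\Lambda_{\frac1{\eta T}}+\frac1n .
\end{equation}
Apart from the last term, this is the bound in Theorems~4 and 8 of \cite{wang}, with a gain of $\kappa^2=m^{2-4c}$ in the first term for three-layer NNs. Since $L(W^*)+\Lambda_\lambda\le L(W_0)\lesssim1$, for $N\ge2$ condition \eqref{eq:width} holds, up to logarithms, as soon as
\begin{equation}\label{eq:simple}
m\gtrsim\eta T+(\eta T)^{\frac2{4c-1}} .
\end{equation}
Theorem~8 of \cite{wang} needs $N=2$, $c>1/2$ and at least $m\gtrsim(\eta T)^4+(\eta T)^{1/(4c-2)}$. That exponent diverges as $c\to1/2$, whereas the exponent in \eqref{eq:simple} never exceeds $2$. For $N=1$ our condition becomes $m\gtrsim(\eta T)^{1/c}$, in place of $(\eta T)^{3/(2c)}$.
\end{remark}

At $c=1/2$, the factor $\eta T$ in the statistical error can be replaced by the effective dimension $d_\lambda\lesssim\eta T$.

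\begin{theorem}[Capacity-dependent bound]\label{thm:fast}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $c=1/2$, let $\sigma''$ be Lipschitz, and suppose $\eta\rho\le1/2$ and $\iota\eta T\le n$. Fix $U$ and a number
\[
\cF\ \ge\ L(U)-L(f^*)+\frac{1+\|U-W_0\|^2}{\eta T}+\frac{d_\lambda+c_0}n .
\]
If $m\ge C\beta^2\iota^5(\eta T)^2\cF$, then GD satisfies $\E L(W_T)-L(f^*)\lesssim\cF$. So does SGD if \eqref{eq:sgd} holds with $\cF$ in place of $\cE$.
\end{theorem}

Substituting $U=W^*$ in these theorems gives the following rates. In each case GD uses $\eta\asymp1$, and SGD uses the same value of $\eta T$ with a suitable $T=\tO((\eta T)^2)$.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{a1}--\ref{a3} hold with $\beta,c_0=\tO(1)$. Let $c=1/2$, let $\sigma''$ be Lipschitz, and suppose $L(W^*)+\|W^*-W_0\|=O(1)$. For every fixed depth and large $n$, the following choices suffice.
\begin{center}
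\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Further hypothesis&$\eta T$&width $m$&$\E L(W_T)-L(W^*)$\\\hline
none&$\sqrt n$&$\tO(n)$&$O(1/\sqrt n)$\\
$f_{W^*}=f^*$&$\sqrt n$&$\tO(\sqrt n)$&$O(1/\sqrt n)$\\
$f_{W^*}=f^*$, $d_\lambda\lesssim\lambda^{-\gamma}$, $0<\gamma\le1$&$n^{\frac1{1+\gamma}}$&$\tO(n^{\frac1{1+\gamma}})$&$O(n^{-\frac1{1+\gamma}})$\\
$L(W^*)=0$&$n$&$\tO(n)$&$O(c_0/n)$
\end{tabular}
\end{center}
\end{corollary}

The theorems also apply to a target fixed before the network is drawn. Let $\cK$ be the integral operator on $L^2(P_X)$ of the infinite-width NTK of the mirrored initialization. Its definition and the proof of the next corollary are in Appendix~\ref{app:ntk}.

\begin{corollary}\label{cor:ntk}
Let Assumptions~\ref{a1} and \ref{a2} hold, with $N\ge2$, $c=1/2$ and $\sigma''$ Lipschitz. Suppose that $f^*=\cK^rw$ with $\|w\|_{L^2}=O(1)$, and that $\tr(\cK(\cK+tI)^{-1})\lesssim t^{-\gamma}$ for $0<t\le1$. Assume $0<r\le1/2$, $\gamma\le1$ and $2r+\gamma>1$. For large $n$, take $\eta T=n^{1/(2r+\gamma)}$ and a suitable width $m=\tO(n^{2/(2r+\gamma)})$. With probability $1-O(1/n)$ over the mirrored initialization, GD and SGD satisfy
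\[
\E L(W_T)-L(f^*)\lesssim n^{-\frac{2r}{2r+\gamma}} .
\]
\end{corollary}

\noindent\textbf{Comparison with the Existing Work:} The closest result for deep regression is \cite{zhou-smooth}. It obtains the rate in Corollary~\ref{cor:ntk}, up to logarithms, at width $dn^{(2r+4)/(2r+\gamma)}$ for GD and $dn^{(2r+5)/(2r+\gamma)}$ for SGD. We more than halve these exponents and remove $d$. That work uses Gaussian output weights, also treats $r>1/2$, and does not need $\sigma''$ to be Lipschitz. For one hidden layer and a target in the NTK space, \cite{nguyen} reached the rate $n^{-1/(1+\gamma)}$ at width $\mathrm{poly}(d)\,\tO(n^{1/(1+\gamma)})$. Corollary~\ref{cor:rates} has the same dependence on $n$ at every depth, with no dependence on $d$, for targets represented by a finite network near $W_0$.

\subsection{Optimality of the Width}
The results of this subsection are proved in Appendix~\ref{app:lower}.

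\begin{theorem}[Lower bound]\label{thm:lower}
Let $\sigma=\tanh$. Suppose that $N=2$ and $c\in[1/2,1]$, or that $N\ge2$ and $c=1/2$. Let $A\in[0,1]$, and let $R>0$ satisfy $R^2\le\min\{m,m^{2c-1/2}\}$. There are $P$ and $W_0$ satisfying Assumptions~\ref{a2} and \ref{a3} with absolute constants, and a comparator $U$ with $\|U-W_0\|=R$ and $L(U)=A$, such that $L(f^*)=0$ and both GD and SGD satisfy
\[
L(W_T)-L(U)\gtrsim\frac{\kappa R^2}{\sqrt m}\sqrt A+\frac{\kappa^2R^4}m\qquad\text{for all }n,\eta,T.
\]
For $N=2$ one can take $W_0=0$.
\end{theorem}

\begin{corollary}\label{cor:mu}
Let $N=2$ and let Assumptions~\ref{a1} and \ref{a2} hold. As in \cite{wang}, suppose that $\|W_0\|$, $\ell(W_0;z)$ and $\ell(0;z)$ are $O(1)$, and that $\|W^*\|\le m^{1/2-\mu}$ for some $\mu\in[0,1]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\mu>3/4-c$, there is $k=k(c,\mu)$ such that, for large $n$ and all $m\ge n^k$, suitably stopped GD satisfies $\E L(W_T)-L(W^*)=O(1/\sqrt n)$.
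\item If $\mu\le3/4-c$, then for every $m$ there is such an instance with $L(W_T)-L(W^*)\gtrsim1$ for all $n,\eta,T$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Interpretation of the Results:}
\begin{itemize}[leftmargin=*]
\item In Theorem~\ref{thm:lower}, let $n$ be so large that we may take $\cE\asymp R^2/(\eta T)$, and put $\theta^2=\eta T\tau(A+\cE)/m$. If $\theta\ge1$, the lower bound is at least of order $\theta\cE$. Hence, for $\tau\ge1$, neither term in \eqref{eq:width} can be improved by more than logarithmic factors. Taking $A=0$ and $R^2=m^{2c-1/2}$ shows that, for three-layer NNs with $c\le3/4$, the exponent in \eqref{eq:simple} is necessary even for the weaker conclusion \eqref{eq:old}.
\item With $c=1/2$, $R=1$ and $A=0$, the excess risk is at least of order $1/m$ however long one trains. Thus the last three widths in Corollary~\ref{cor:rates} are optimal up to logarithms for every $N\ge2$.
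\item Corollary~\ref{cor:mu} replaces the sufficient condition $\mu\ge1/2$, $c>1/2$ of \cite{wang} by the exact condition $\mu>3/4-c$. Its proof shows that $f_{W^*}$ is nearly constant in this range. For this reason our other results measure complexity by the distance from a general initialization.
\end{itemize}

\section{Main Idea of the Proof}
We bound the three terms in \eqref{eq:dec}.

\emph{Estimation error.} A stability argument for the network itself needs a lower bound on the Hessian along the whole trajectory. We apply stability only to the convex tangent model, where the argument of \cite{hardt,leiying} needs no width condition.

\emph{Approximation error.} It is known that small entries of the back-propagated vectors make the Hessian of a wide NN small \cite{liu,banerjee}. The resulting bounds on a ball deteriorate with its radius. We always compare with $W_0$, so we need small entries only at $W_0$. This gives $\|\nabla f_W-\nabla f_{W_0}\|\lesssim H\|W-W_0\|$, with $H=\kappa\beta/\sqrt m$, up to radius $\sqrt m$. Strong convexity of $F$ contributes a negative term $-\frac\lambda4\|V_\lambda\|^2$, which later absorbs part of the coupling error.

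\emph{Coupling error.} We view $W_t-W_0$ as a perturbation of $V_t$ and split the residual into signal and noise. This scheme is taken from the two-layer analysis in \cite{nguyen}. The signal part decays along the trajectory. The difficulty at greater depth is the noise part
\[
\frac1n\sum_i(y_i-f^*(x_i))\big(\nabla f_W(x_i)-\nabla f_{W_0}(x_i)\big),
\]
because $W$ depends on the noise and $f_W$ is no longer a sum over separately parameterized neurons. We subtract the term $\nabla^2f_{W_0}(x_i)(W-W_0)$, which matrix concentration controls. We then show that the rest is nearly Lipschitz with respect to the maximum of $O(mn)$ fixed linear functionals (Lemma~\ref{lem:flat}). Euclidean balls have dimension-free covering numbers in such a seminorm, so chaining applies (Lemma~\ref{lem:noise}).

\section{Conclusion}
We proved excess risk bounds for GD and SGD at every fixed depth and every scaling $c\in[1/2,1]$. For $\tau\ge1$, the width condition is optimal up to logarithms for three-layer NNs, and for all deeper NNs at $c=1/2$.

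Several problems remain. Our lower bounds start from a stationary point, so they do not rule out smaller widths under Gaussian initialization. We do not claim optimality when both $N\ge3$ and $c>1/2$. Finally, our constants grow at least exponentially with the depth, and the powers of $\iota$ have not been optimized.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proofs of Network Estimates}
\subsection{Preliminaries}
``With high probability'' (w.h.p.) means with probability at least $1-C/(mn)$. We use the following known results. In (F1)--(F3), each bound holds with probability at least $1-\delta$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \cite{pinelis} If $\zeta_i$ are martingale differences in a Hilbert space and $\|\zeta_i\|\le b_i$, then $\|\sum_i\zeta_i\|^2\le2\log(2/\delta)\sum_ib_i^2$. If $\zeta_1,\dots,\zeta_n$ are i.i.d.\ with $\|\zeta_i\|\le b$, then
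\[
\Big\|\frac1n\sum_i\zeta_i-\E\zeta_1\Big\|^2\lesssim\frac{\E\|\zeta_1\|^2\log(2/\delta)}n+\frac{b^2\log^2(2/\delta)}{n^2}.
\]
\item \cite{tropp} The average of $n$ independent centered symmetric $k\times k$ matrices of spectral norm at most $b$ has spectral norm $\lesssim b\sqrt{\log(2k/\delta)/n}$.
\item \cite{rudi} Let $\hS=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top$. If $t\ge C\rho\log(n/\delta)/n$, then $\Sigma+tI\preceq2(\hS+tI)$. (For $t\ge\|\Sigma\|_{op}$ this is trivial.)
\item (Dual Sudakov inequality \cite[Section 3.3]{ledoux}.) Let $v_1,\dots,v_k$ have norm at most $1$. In the seminorm $\max_j|\langle v_j,\cdot\rangle|$, a Euclidean ball of radius $R$ contains an $\epsilon$-net of itself with at most $\exp(CR^2\log(2k)/\epsilon^2)$ points.
\item \cite{leiying}, in the form of \cite[Lemma 1]{wang}. Let the loss be nonnegative and $\rho$-smooth. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. If an algorithm $\mathsf A$ satisfies $\frac1n\sum_i\E\|\mathsf A(S)-\mathsf A(S^{(i)})\|^2\le\epsilon^2$, then
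\[
\E[L(\mathsf A(S))-L_S(\mathsf A(S))]\le\rho\epsilon^2/2+\epsilon\sqrt{2\rho\,\E L_S(\mathsf A(S))}.
\]
\end{enumerate}

We absorb the scaling into the activations. Let $s=m^{1/2-c}\le1$. Put $\sigma_1=\sigma$ and $\sigma_l=\sigma(s\,\cdot)$ for $1<l<N$. If $N\ge2$, put $\sigma_N=\sigma(s\,\cdot)/s$ and divide $h^N$ by $s$. Then
\[
h^l=\sigma_l(u^l),\qquad f_W/\kappa=m^{-1/2}\langle a,h^N\rangle .
\]
We have $|\sigma_l'|,|\sigma_l''|\le B$ for all $l$, and $\|h^l\|\lesssim\sqrt m$ for $0\le l<N$.

A \emph{unit} $\chi$ is either $f_W/\kappa$ or a coordinate $u^{l'}_j$. For the layers that feed into $\chi$, set $b^l=\sqrt m\,\partial\chi/\partial u^l$ and $p^l=\sqrt m\,\partial\chi/\partial h^l$. The chain rule gives
\begin{equation}\label{eq:back}
b^l=p^l\odot\sigma_l'(u^l),\qquad p^{l-1}=m^{-1/2}(W^{(l)})^\top b^l,\qquad \nabla_{W^{(l)}}\chi=m^{-1}b^l(h^{l-1})^\top,
\end{equation}
where $\odot$ is the entrywise product. The recursion starts from $p^N=a$ in the first case and from $b^{l'}=\sqrt m\,e_j$ in the second. For a function $Y$ of the weights, write $Y_0=Y(W_0)$ and $\Delta Y=Y(W)-Y_0$. Assumption~\ref{a3} says that $\|p_0^l\|_\infty\le\beta$ for $l\ge1$, for every unit and every $x\in\cX_0$. Put $H=\kappa\beta/\sqrt m$.

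\subsection{Proofs of Linearization and Noise Bounds}
\begin{lemma}\label{lem:grad}
Let $R=\|W-W_0\|\le\sqrt m$ and let $\chi$ be a unit. For all $x$ we have $\|b^l\|\lesssim\sqrt m$, $\|\nabla\chi\|\lesssim1$ and $\|\Delta u^l\|+\|\Delta h^l\|\lesssim R$. For $x\in\cX_0$ we also have
\[
\|\Delta p^l\|+\|\Delta b^l\|\lesssim\beta R,\qquad
\|\Delta\nabla\chi\|\lesssim\frac{\beta R}{\sqrt m},\qquad
|\Delta\chi-\langle\nabla\chi(W_0),W-W_0\rangle|\lesssim\frac{\beta R^2}{\sqrt m}.
\]
In particular, on $\cX_0$ and for $\|V\|\le\sqrt m$, the remainder $q_V=f_{W_0+V}-\bar f_V$ satisfies
\begin{equation}\label{eq:q}
\|\nabla q_V\|\lesssim H\|V\|,\qquad |q_V|\lesssim H\|V\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $l\ge2$ we have $\|W^{(l)}\|_{op}\le(c_W+1)\sqrt m$. So \eqref{eq:back} gives $\|b^l\|\lesssim\sqrt m$ and $\|\nabla\chi\|\lesssim1$. Next,
\[
\Delta u^l=m^{-1/2}\big(\Delta W^{(l)}h^{l-1}+W_0^{(l)}\Delta h^{l-1}\big),\qquad\Delta h^0=0.
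\]
Since $\|\Delta h^l\|\le B\|\Delta u^l\|$, upward induction gives $\|\Delta u^l\|+\|\Delta h^l\|\lesssim R$. For $x\in\cX_0$, \eqref{eq:back} yields
\begin{align*}
\|\Delta b^l\|&\le B\|\Delta p^l\|+B\|p_0^l\|_\infty\|\Delta u^l\|\lesssim\|\Delta p^l\|+\beta R,\\
\|\Delta p^{l-1}\|&\le m^{-1/2}R\|b^l\|+c_W\|\Delta b^l\|\lesssim R+\|\Delta b^l\| .
\end{align*}
The starting vector of the recursion is constant, so downward induction bounds both by $C\beta R$. Therefore
\[
\|\Delta\nabla_{W^{(l)}}\chi\|\le m^{-1}\big(\|\Delta b^l\|\|h^{l-1}\|+\|b_0^l\|\|\Delta h^{l-1}\|\big)\lesssim\beta R/\sqrt m .
\]
Integrating along the segment from $W_0$ to $W$ gives the remainder bound.
\end{proof}

In the next two lemmas $c=1/2$ and $\sigma''$ is Lipschitz. Thus $\kappa=1$ and $\sigma_l=\sigma$. The vectors $p^l,b^l$ refer to $\chi=f_W$. For $x\in\cX_0$ define the seminorm
\[
|V|_x=\max_{l,k}\max\big\{|\langle\nabla u^l_k(W_0),V\rangle|,\ \beta^{-1}|\langle\nabla p^l_k(W_0),V\rangle|\big\}.
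\]
By Lemma~\ref{lem:grad}, each of these $2Nm$ linear functionals has norm $O(1)$, and $\|\nabla^2f_{W_0}(x)\|_{op}\lesssim H$. Let
\[
G_x(V)=\nabla q_V(x)-\nabla^2f_{W_0}(x)V .
\]

\begin{lemma}\label{lem:flat}
If $x\in\cX_0$ and $\|V\|,\|V'\|\le R\le\sqrt m$, then
\[
\|G_x(V)-G_x(V')\|\lesssim HR\,\epsilon,\qquad\text{where }\epsilon=|V-V'|_x+H(1+R)^2 .
\]
\end{lemma}
\begin{proof}
Let $W=W_0+V$ and $W'=W_0+V'$. For a function $Y$ of the weights, let $\Delta'Y=Y(W')-Y_0$. Let $\dot Y$ be its derivative at $W_0$ in the direction $V-V'$, and put
\[
\cR Y=Y(W)-Y(W')-\dot Y.
\]
The quantity to be bounded is $\cR\nabla f$. For a bilinear product $Y*Z$, expansion around $W_0$ gives
\begin{equation}\label{eq:bil}
\cR(Y*Z)=\cR Y*Z_0+Y_0*\cR Z+\Delta Y*\Delta Z-\Delta'Y*\Delta'Z .
\end{equation}
Note that $\cR W^{(l)}=0$ and $R/\sqrt m\le\epsilon$. The remainder bound in Lemma~\ref{lem:grad}, applied to each unit $u^l_k$ at $W$ and at $W'$, gives
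\begin{equation}\label{eq:sup}
\|u^l(W)-u^l(W')\|_\infty\le\|\dot u^l\|_\infty+CHR^2\lesssim\epsilon .
\end{equation}

\emph{Forward pass.} Let $\psi\in\{\sigma,\sigma'\}$, so that $\psi'$ is bounded and Lipschitz. Let $w$ be the entrywise average of $\psi'$ over the segment from $u^l(W')$ to $u^l(W)$. Then $\|w-\psi'(u^l_0)\|\lesssim R$, and
\[
\cR\psi(u^l)=(w-\psi'(u_0^l))\odot(u^l(W)-u^l(W'))+\psi'(u_0^l)\odot\cR u^l .
\]
By \eqref{eq:sup}, $\|\cR\psi(u^l)\|\lesssim R\epsilon+\|\cR u^l\|$. We have $\cR u^1=0$. For $l\ge2$, \eqref{eq:bil} gives $\|\cR u^l\|\lesssim\|\cR h^{l-1}\|+R^2/\sqrt m$. Writing $v^l=\sigma'(u^l)$, we obtain by induction
\[
\|\cR u^l\|+\|\cR h^l\|+\|\cR v^l\|\lesssim R\epsilon .
\]

\emph{Backward pass.} Apply \eqref{eq:bil} to $b^l=p^l\odot v^l$. The first two terms have norm $\lesssim\|\cR p^l\|+\beta R\epsilon$. The last two terms together equal
\[
\Delta p^l\odot(v^l(W)-v^l(W'))+\dot p^l\odot\Delta'v^l+\cR p^l\odot\Delta'v^l .
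\]
The first summand has norm $\lesssim\beta R\epsilon$, by \eqref{eq:sup} and $\|\Delta p^l\|\lesssim\beta R$. So does the second, because $\|\dot p^l\|_\infty\le\beta\epsilon$ and $\|\Delta'v^l\|\lesssim R$. The third has norm at most $2B\|\cR p^l\|$. Hence
\[
\|\cR b^l\|\lesssim\|\cR p^l\|+\beta R\epsilon.
\]
Identity \eqref{eq:bil} also gives $\|\cR p^{l-1}\|\lesssim\|\cR b^l\|+\beta R^2/\sqrt m$. Since $\cR p^N=0$, downward induction yields $\|\cR b^l\|\lesssim\beta R\epsilon$.

Finally, apply \eqref{eq:bil} to the last identity in \eqref{eq:back}:
\[
\|\cR\nabla_{W^{(l)}}f\|\lesssim m^{-1}\big(\sqrt m\|\cR b^l\|+\sqrt m\|\cR h^{l-1}\|+\beta R^2\big)\lesssim HR\epsilon .\qedhere
\]
\end{proof}

\begin{lemma}[Uniform noise bound]\label{lem:noise}
Condition on inputs $x_1,\dots,x_n\in\cX_0$ and let $\xi_i=y_i-f^*(x_i)$. For each fixed $R\le\sqrt m$, w.h.p.
\[
\sup_{\|V\|\le R}\Big\|\frac1n\sum_i\xi_i\nabla q_V(x_i)\Big\|\lesssim HR\Big(\frac{\iota^{3/2}(1+R)}{\sqrt n}+H(1+R)^2\Big).
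\]
\end{lemma}
\begin{proof}
The $\xi_i$ are independent, centered and bounded by $2c_y$. The values $f_W(x_i)$ depend on $W^{(1)}$ only through the vectors $W^{(1)}x_i$. So the Hessians $\nabla^2f_{W_0}(x_i)$ are supported on a common subspace of dimension at most $mn+Nm^2$. By (F2), w.h.p.
\[
\Big\|\frac1n\sum_i\xi_i\nabla^2f_{W_0}(x_i)\Big\|_{op}\lesssim H\sqrt{\iota/n}.
\]
It remains to bound $Z(V)=\frac1n\sum_i\xi_iG_{x_i}(V)$.

Let $\epsilon_*=n^{-1/2}+H(1+R)^2$, and let $J$ be the least integer $j\ge0$ with $2^{-j}\le\epsilon_*$. Then $J\lesssim\log n$, and $\epsilon_*\le2^{1-j}$ for $1\le j\le J$. By (F4), the ball of radius $R$ has a $2^{-j}$-net in the seminorm $\max_i|\cdot|_{x_i}$ with at most $\exp(C4^jR^2\iota)$ points. Let $\pi_jV$ be a point of this net closest to $V$, and write
\[
Z(V)=Z(\pi_0V)+\sum_{j=1}^J\big(Z(\pi_jV)-Z(\pi_{j-1}V)\big)+\big(Z(V)-Z(\pi_JV)\big).
\]
By Lemma~\ref{lem:flat}, the last term has norm $\lesssim HR\epsilon_*$. The same lemma gives
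\[
\|G_{x_i}(\pi_jV)-G_{x_i}(\pi_{j-1}V)\|\lesssim HR2^{-j}\qquad(1\le j\le J),
\]
and Lemma~\ref{lem:grad} gives $\|G_{x_i}(\pi_0V)\|\lesssim HR$. At level $j$, at most $\exp(C4^jR^2\iota)$ points or pairs occur, and they do not depend on the $\xi_i$. Apply (F1) with a union bound, allowing failure probability $(mn)^{-2}$ per level. Uniformly in $V$, the term at level $j$ has norm
\[
\lesssim HR\,2^{-j}\sqrt{(4^jR^2+1)\iota/n}\le HR(1+R)\sqrt{\iota/n}.
\]
Summing over the $J+1\lesssim\iota$ levels proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:init}}\label{app:init}
\textbf{Part (a).} By \eqref{eq:back}, $\|p_0^{l-1}\|\le c_W\|b_0^l\|/\sqrt m\lesssim1$ for $l\ge2$.

\medskip\noindent\textbf{Part (b).} Let $\Omega$ be the event that $\|W_0^{(l)}\|_{op}\le3\sqrt m$ for all $l\ge2$. The standard tail bound for Gaussian matrices gives $\Pr(\Omega)\ge1-Ne^{-m/2}$. Below, all quantities are evaluated at $W_0$.

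Fix $x$, a unit $\chi$, and a coordinate $p^l_k$ with $l<N$. Let $w$ be column $k$ of $W_0^{(l+1)}$, so that $p^l_k=m^{-1/2}\langle w,b^{l+1}\rangle$. A tilde denotes the network in which this column is set to zero. Then $\tilde b^{l+1}$ is independent of $w$, and $\|\tilde b^{l+1}\|\lesssim\sqrt m$ on $\Omega$.

On $\Omega$ we have $\|u^{l+1}-\tilde u^{l+1}\|\le3B$, and hence $\|u^j-\tilde u^j\|\lesssim1$ for all $j>l$. So \eqref{eq:back} gives
\[
\|b^j-\tilde b^j\|\lesssim\|p^j-\tilde p^j\|+\|p^j\|_\infty\quad(j>l),\qquad
\|p^{j-1}-\tilde p^{j-1}\|\le3\|b^j-\tilde b^j\|\quad(j>l+1).
\]
The two recursions start from the same vector. Therefore $\|b^{l+1}-\tilde b^{l+1}\|\lesssim\max_{j>l}\|p^j\|_\infty$, where an empty maximum is zero. Since $\|w\|\le3\sqrt m$,
\[
|p^l_k|\le m^{-1/2}|\langle w,\tilde b^{l+1}\rangle|+C\max_{j>l}\|p^j\|_\infty .
\]
Given $\tilde b^{l+1}$, the inner product is centered Gaussian with variance $\|\tilde b^{l+1}\|^2$. There are $O(m^2)$ choices of $(\chi,l,k)$. So on $\Omega$, outside an event of probability $(mn)^{-3}/2$, all the first terms are $O(\sqrt{\log(mn)})$. Downward induction on $l$ gives $\|p^l\|_\infty\lesssim\sqrt{\log(mn)}$.

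Given $h^{N-1}$, the activations of the last hidden layer (before rescaling) are i.i.d.\ and bounded by $B$. As $\sum_ka_k=0$, Hoeffding's inequality gives $|f_{W_0}(x)|\lesssim\sqrt{\log(mn)}$ outside another event of probability $(mn)^{-3}/2$.

Let $\cX_0$ be the set of inputs for which all these bounds hold. By Fubini's theorem and Markov's inequality, the probability that $\Omega$ holds and $P_X(\cX\setminus\cX_0)>(mn)^{-2}$ is at most $(mn)^{-1}$.

\medskip\noindent\textbf{Part (c).} Mirroring multiplies the spectral norm of $W_0^{(N)}$ by at most $\sqrt2$. Every $u^{l'}_j$ of the mirrored network is a unit of the original one. The contributions of paired neurons cancel, so $f_{W_0}=0$ and $\partial f/\partial h^l=0$ for $l<N$.\qed

\section{Proofs of Excess Risk Bounds}\label{app:risk}
We first reduce to $\cX_0=\cX$. The loss of every network, and of $f^*$, is $O(m)$. If $P$ is conditioned on $x\in\cX_0$, the old and new samples can be coupled to agree with probability at least $1-n(mn)^{-2}$. Hence $L(U)$, $L(f^*)$ and $\E L(W_T)$ change by $O(1/n)$. The new covariance is at most $2\Sigma$, so $d_\lambda$ at most doubles. Since $\cE,\cF\ge1/n$, these changes only affect constants. The bound $L(W_T)\lesssim m$ also shows that the failure of a high-probability event contributes $O(1/n)$ to $\E L(W_T)$.

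In case (a) of Theorem~\ref{thm:main}, put $\bar y=y$ and $L_\circ=0$. In case (b), and for Theorem~\ref{thm:fast}, put $\bar y=f^*(x)$ and $L_\circ=L(f^*)$. In both cases $L(f)-L_\circ=\frac12\E(f(x)-\bar y)^2$. Therefore
\begin{equation}\label{eq:tri}
L(f')\le L(f)+\sqrt{2(L(f)-L_\circ)}\,\|f-f'\|_\infty+\tfrac12\|f-f'\|_\infty^2 .
\end{equation}
Write $\Sigma_\lambda=\Sigma+\lambda I$ and $\hS_\lambda=\hS+\lambda I$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Applying (F3) with $t=\max\{\lambda,C\rho\iota/n\}$ shows that, w.h.p.,
\begin{equation}\label{eq:cov}
\Sigma_\lambda\preceq C(1+\iota\tau/n)\hS_\lambda .
\end{equation}

\subsection{Proofs of Approximation and Estimation Bounds}
\begin{lemma}[Approximation error]\label{lem:app}
Suppose that $\lambda\|U-W_0\|^2\le\cE\le\cB$, $L(U)-L_\circ\le\cB$ and $m\ge\beta^2\eta T(1+\tau)\cB$. Then
\[
F(V_\lambda)\le L(U)+C\cE-\tfrac\lambda4\|V_\lambda\|^2,\qquad
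\bar L(V_\lambda)-L_\circ+\lambda\|V_\lambda\|^2\lesssim\cB .
\]
\end{lemma}
\begin{proof}
Let $X=U-W_0$. The hypotheses give $\|X\|^2\le\eta T\cE\le m$ and $H\eta T\sqrt\cB\le1$. By \eqref{eq:q}, $\|q_X\|_\infty\lesssim\cE/\sqrt\cB$. So \eqref{eq:tri} gives $F(X)\le L(U)+C\cE$. Strong convexity of $F$ yields
\[
F(V_\lambda)\le F(X)-\tfrac\lambda2\|X-V_\lambda\|^2\le F(X)+\tfrac\lambda2\|X\|^2-\tfrac\lambda4\|V_\lambda\|^2 .
\]
This proves the first claim. Subtracting $L_\circ\le\bar L(V_\lambda)$ gives the second.
\end{proof}

\begin{lemma}[Estimation error]\label{lem:est}
If $\eta\rho\le1/2$ and $\tau\le n$, then $\E\bar L(V_T)\le(1+C\tau/n)F(V_\lambda)$.
\end{lemma}
\begin{proof}
This is the convex stability argument of \cite{leiying}. The loss $\bar\ell$ is convex and $\rho$-smooth, and $\|\nabla\bar\ell\|^2\le2\rho\bar\ell$. The same holds for $\bar L_S$. The classical bound $\bar L_S(V_T)\le\bar L_S(V_\lambda)+\|V_\lambda\|^2/(2\eta T)$ for GD gives $\E\bar L_S(V_T)\le F(V_\lambda)$. Moreover,
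\[
\|V_{t+1}-V_\lambda\|^2\le\|V_t-V_\lambda\|^2-2\eta\big(\bar L_S(V_t)-\bar L_S(V_\lambda)\big)+2\eta^2\rho\bar L_S(V_t).
\]
Summing over $t$ gives $\sum_{t<T}\E\bar L_S(V_t)\le2TF(V_\lambda)$.

Let $V_t^{(i)}$ be the iterates on $S^{(i)}$. A gradient step on the $n-1$ shared examples is nonexpansive, so
\[
\|V_T-V_T^{(i)}\|\le\frac\eta n\sum_{t<T}\big(\|\nabla\bar\ell(V_t;z_i)\|+\|\nabla\bar\ell(V_t^{(i)};z_i')\|\big).
\]
By the Cauchy--Schwarz inequality and symmetry,
\[
\frac1n\sum_i\E\|V_T-V_T^{(i)}\|^2\le\frac{8\rho\eta^2T}{n^2}\sum_{t<T}\E\bar L_S(V_t)\le\frac{16\rho(\eta T)^2}{n^2}F(V_\lambda).
\]
Now apply (F5) and use $\rho\eta T\lesssim\tau\le n$.
\end{proof}

\subsection{Proof of the Coupling Bound}
We begin with standard spectral estimates for linear GD, as in \cite{yao}. Let $Q=I-\eta\hS$ and $\Phi_t=\eta\sum_{j<t}Q^j$. Since $v(1-v)^j\le1/(j+1)$ on $[0,1]$, for $0\le j,t\le T$ we have
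\begin{equation}\label{eq:filter}
\|\hS_\lambda^{1/2}Q^j\|_{op}^2\le\|\hS_\lambda Q^j\|_{op}\le\frac3{\eta(j+1)},\qquad \|\hS_\lambda\Phi_t\|_{op}\le2 .
\end{equation}
Let $g=\nabla\bar L_S(V_\lambda)-\nabla\bar L(V_\lambda)$. As $\nabla\bar L(V_\lambda)=-\lambda V_\lambda$, the iterates are $V_t=(I-Q^t)V_\lambda-\Phi_t(g-\lambda V_\lambda)$. Put $\Gamma_S=\max\{\sqrt\lambda\|V_\lambda\|,\|g\|_{\hS_\lambda^{-1}}\}$. Then \eqref{eq:filter} gives, for $0\le t\le T$,
\begin{equation}\label{eq:lin}
\|V_t\|\le5\Gamma_S\sqrt{\eta T},\qquad \|V_t-V_\lambda\|_{\hS_\lambda}\lesssim\Gamma_S\sqrt{T/(t+1)} .
\end{equation}
Write $X_t=W_t-W_0$ and $D_t=X_t-V_t$.

\begin{lemma}[Coupling]\label{lem:couple}
Let $\eta\rho\le1/2$, $\tau\le n$ and $0<\omega\le1$. Let $\Gamma,\cM>0$ be deterministic numbers with
\[
\Gamma^2\ge\lambda\|V_\lambda\|^2+c_0/n,\qquad \cM\ge\max\{\Gamma^2,\bar L(V_\lambda)-L_\circ\}.
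\]
In case (b) assume also $\cM\ge\lambda$. For a large constant $C_1$, suppose that
\[
m\ge C_1\omega^{-2}\beta^2\iota^3\eta T(1+\tau)\cM\qquad\text{and, for SGD,}\qquad T\ge C_1\omega^{-2}\iota^2\tau(\tau+c_0/\Gamma^2).
\]
Then w.h.p.\ the following implication holds: if $\Gamma_S\le\Gamma$, then
\[
\|D_T\|_{\hS_\lambda}\le\omega\Gamma,\qquad \|q_{X_T}\|_\infty\le\omega\Gamma^2/\sqrt\cM .
\]
\end{lemma}
\begin{proof}
Let $R=6\Gamma\sqrt{\eta T}$ and $\theta=H\eta T\sqrt\cM$. The hypotheses give
\begin{equation}\label{eq:theta}
R\le\sqrt m,\qquad \iota^{3/2}\theta\le\omega/\sqrt{C_1},\qquad HR^2=36\,\theta\Gamma^2/\sqrt\cM\le36\,\theta\Gamma .
\end{equation}
Expanding $f=\bar f+q$ in the update gives $D_{t+1}=QD_t-\eta(\alpha_t+\zeta_t+M_t)$, where
\[
\alpha_t=\frac1n\sum_iq_{X_t}(x_i)\phi(x_i),\qquad \zeta_t=\frac1n\sum_i(f_{W_t}(x_i)-y_i)\nabla q_{X_t}(x_i).
\]
Here $M_t=0$ for GD, and $M_t=\nabla\ell(W_t;z_{i_t})-\nabla L_S(W_t)$ for SGD. Thus
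\begin{equation}\label{eq:duh}
D_t=-\eta\sum_{j<t}Q^{t-1-j}(\alpha_j+\zeta_j+M_j).
\end{equation}

\emph{Three events.} First, the variable $(\bar f_{V_\lambda}(x)-\bar y)^2$ has mean at most $2\cM$. It is bounded by $C(c_0+\tau\Gamma^2)\lesssim n\Gamma^2$. By (F1), w.h.p.
\begin{equation}\label{eq:e1}
\|\bar f_{V_\lambda}-\bar y\|_n^2\lesssim\iota\cM .
\end{equation}

Second, in case (b) we have $\eta T=\tau\le n$, so $(1+R)/\sqrt n\lesssim\Gamma\le\sqrt\cM$. Also $H(1+R)^2\lesssim H\eta T\cM\le\sqrt\cM$. Lemma~\ref{lem:noise} therefore gives, w.h.p.,
\begin{equation}\label{eq:e2}
\sup_{\|V\|\le R}\Big\|\frac1n\sum_i(y_i-\bar y_i)\nabla q_V(x_i)\Big\|\lesssim HR\,\iota^{3/2}\sqrt\cM .
\end{equation}
In case (a) the left side is zero.

Third, given $S$, the vectors $M_j'=M_j\one\{\|X_j\|\le R\}$ are martingale differences. On the ball of radius $R$ we have $\|\nabla f\|\lesssim\kappa$, so $\|M_j'\|^2\lesssim\kappa^2(c_0+\tau\Gamma^2)$. For SGD, apply (F1) for each $t\le T$, using \eqref{eq:filter} and $\eta\kappa^2=\tau/T$. A union bound gives, w.h.p.,
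\begin{equation}\label{eq:e3}
\max_{t\le T}\Big\|\eta\sum_{j<t}Q^{t-1-j}M_j'\Big\|_{\hS_\lambda}^2\lesssim\frac{\iota^2\tau(c_0+\tau\Gamma^2)}T\le\frac{\omega^2\Gamma^2}{C_1}.
\end{equation}
For GD this sum vanishes.

\emph{Induction.} Work on these events and assume $\Gamma_S\le\Gamma$. We have $D_0=0$. Let $t\le T$, and suppose that $\|D_j\|_{\hS_\lambda}\le\Gamma$ for all $j<t$. By \eqref{eq:lin}, $\|X_j\|\le R$, so $M_j=M_j'$.

For every $V$ we have $|\langle\alpha_j,V\rangle|\le\|q_{X_j}\|_n\|V\|_{\hS}$. Hence $\|\alpha_j\|_{\hS_\lambda^{-1}}\lesssim HR^2$. Next, \eqref{eq:lin}, \eqref{eq:theta} and \eqref{eq:e1} give
\[
\|f_{W_j}-\bar y\|_n\le\|q_{X_j}\|_n+\|D_j\|_{\hS}+\|V_j-V_\lambda\|_{\hS}+\|\bar f_{V_\lambda}-\bar y\|_n\lesssim\sqrt{\iota\cM T/(j+1)} .
\]
Combining this with \eqref{eq:q} and \eqref{eq:e2}, we get $\|\zeta_j\|\lesssim HR\,\iota^{3/2}\sqrt{\cM T/(j+1)}$. Insert these bounds in \eqref{eq:duh}, and use \eqref{eq:filter} and \eqref{eq:e3}:
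\[
\|D_t\|_{\hS_\lambda}\lesssim HR^2\sum_{j<t}\frac1{t-j}+HR\,\iota^{3/2}\sqrt{\eta T\cM}\sum_{j<t}\frac1{\sqrt{(t-j)(j+1)}}+\frac{\omega\Gamma}{\sqrt{C_1}} .
\]
The first sum is at most $\iota$, and the second is bounded by an absolute constant. Also $HR\sqrt{\eta T\cM}=6\theta\Gamma$. By \eqref{eq:theta}, the right side is $O(\omega\Gamma/\sqrt{C_1})$. For large $C_1$ we get $\|D_t\|_{\hS_\lambda}\le\omega\Gamma$, which closes the induction.

In particular $\|X_T\|\le R$. The bound on $q_{X_T}$ now follows from \eqref{eq:q} and \eqref{eq:theta}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:fast}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cB=\cA+\cE$ and $\Gamma_0^2=\cE+\lambda\|V_\lambda\|^2$. Lemma~\ref{lem:app} gives
\[
\Gamma_0^2\lesssim\cB,\qquad F(V_\lambda)-L_\circ\lesssim\cB,\qquad \tfrac\tau nF(V_\lambda)\lesssim\cE.
\]
Together with Lemma~\ref{lem:est}, it also gives
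\begin{equation}\label{eq:linrisk}
\E\bar L(V_T)\le L(U)+C\cE-\tfrac14\Gamma_0^2 .
\end{equation}

The vector $g$ is the centered average of the i.i.d.\ vectors $\nabla\bar\ell(V_\lambda;z_i)$. Their second moment is at most $2\rho F(V_\lambda)$. Their squared norm is $\lesssim\kappa^2(c_0+\tau\Gamma_0^2)\lesssim\kappa^2n\Gamma_0^2$. By (F1), w.h.p.
\[
\|g\|^2_{\hS_\lambda^{-1}}\le\eta T\|g\|^2\lesssim\frac{\iota\tau}nF(V_\lambda)+\frac{\iota^2\tau}n\Gamma_0^2\lesssim\iota^2\Gamma_0^2 .
\]
So we may choose $\Gamma\asymp\iota\Gamma_0$ and $\cM\asymp\iota^2\cB$ as in Lemma~\ref{lem:couple}, with $\Gamma_S\le\Gamma$ w.h.p. Take $\omega=\omega_0\iota^{-3}$, where $\omega_0$ is a small constant fixed below. If $C$ is large, \eqref{eq:width} and \eqref{eq:sgd} imply the conditions on $m$ and $T$ in that lemma. By the lemma, \eqref{eq:cov} and \eqref{eq:lin}, w.h.p.
\[
\|D_T\|_{\Sigma_\lambda}\lesssim\sqrt\iota\,\omega\Gamma,\qquad
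\|V_T-V_\lambda\|_{\Sigma_\lambda}\lesssim\sqrt\iota\,\Gamma,\qquad
\|q_{X_T}\|_\infty\le\omega\Gamma^2/\sqrt\cM .
\]
On this event,
\[
\bar L(X_T)-\bar L(V_T)=\langle\Sigma(V_T-V_\lambda)-\lambda V_\lambda,D_T\rangle+\tfrac12\|D_T\|_\Sigma^2\lesssim\iota\omega\Gamma^2 .
\]
Moreover,
\[
\bar L(X_T)-L_\circ\le F(X_T)-L_\circ=F(V_\lambda)-L_\circ+\tfrac12\|X_T-V_\lambda\|_{\Sigma_\lambda}^2\lesssim\iota\cM.
\]
So \eqref{eq:tri} gives $L(W_T)-\bar L(X_T)\lesssim\iota\omega\Gamma^2$. Since $\iota\omega\Gamma^2\asymp\omega_0\Gamma_0^2$, we can fix $\omega_0$ so that $L(W_T)\le\bar L(V_T)+\Gamma_0^2/4$ w.h.p. As $\bar L\ge0$, it follows that
\[
\E L(W_T)\le\E\bar L(V_T)+\tfrac14\Gamma_0^2+C/n .
\]
Combining this with \eqref{eq:linrisk} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Lemma~\ref{lem:app} with $\cE=\cB=\cF$ gives $\|\bar f_{V_\lambda}-f^*\|_{L^2}^2+\lambda\|V_\lambda\|^2\lesssim\cF$. Since $\iota\eta T\le n$, \eqref{eq:cov} gives $\Sigma_\lambda\preceq C\hS_\lambda$ w.h.p.

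The variable $\|\phi(x)\|^2_{\Sigma_\lambda^{-1}}$ has mean $d_\lambda$ and is $O(\eta T)$. Conditioning on $x$, we obtain
\[
\E\|\nabla\bar\ell(V_\lambda;z)\|^2_{\Sigma_\lambda^{-1}}\le c_y^2d_\lambda+C\eta T\cF\lesssim n\cF .
\]
Almost surely, $\|\nabla\bar\ell(V_\lambda;z)\|^2_{\Sigma_\lambda^{-1}}\lesssim\eta T(c_0+\eta T\cF)\lesssim n^2\cF/\iota$. Hence $\E\|g\|^2_{\Sigma_\lambda^{-1}}\lesssim\cF$, and (F1) gives $\|g\|^2_{\Sigma_\lambda^{-1}}\lesssim\iota\cF$ w.h.p. Consequently, w.h.p.,
\[
\Gamma_S^2\lesssim\cF+\|g\|^2_{\Sigma_\lambda^{-1}}\lesssim\iota\cF.
\]
Apply Lemma~\ref{lem:couple} with $\Gamma^2=\cM\asymp\iota\cF$ and $\omega=\iota^{-1/2}$. Together with \eqref{eq:lin}, it shows that w.h.p.
\[
\|f_{W_T}-f^*\|_{L^2}\le\|q_{X_T}\|_\infty+\|D_T\|_\Sigma+\|V_T-V_\lambda\|_\Sigma+\|\bar f_{V_\lambda}-f^*\|_{L^2}\lesssim\sqrt\cF+\|g\|_{\Sigma_\lambda^{-1}} .
\]
Square and take expectations.
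\end{proof}

\subsection{Proof of Corollary~\ref{cor:ntk}}\label{app:ntk}
For a kernel $k$, let $\Psi_\psi k(x,x')=\E[\psi(Z(x))\psi(Z(x'))]$, where $Z$ is a centered Gaussian process with covariance $k$. Put $k^0(x,x')=\langle x,x'\rangle$ and $k^l=\Psi_\sigma k^{l-1}$. The infinite-width NTK is $K=k^{N-1}\cdot\Psi_{\sigma'}k^{N-1}$.

Let $k_m^l(x,x')=\langle h^l(x),h^l(x')\rangle/m$ at $W_0$. Under mirroring only the last block of $\phi$ is nonzero, so
\[
K_m(x,x'):=\langle\phi(x),\phi(x')\rangle=k_m^{N-1}(x,x')\cdot\frac2m\sum_{j\le m/2}\sigma'(u^N_j(x))\sigma'(u^N_j(x')).
\]
For $\psi\in\{\sigma,\sigma'\}$, the function $(v,v')\mapsto\psi(v)\psi(v')$ has a Lipschitz gradient. By Gaussian interpolation, its Gaussian mean is Lipschitz in the $2\times2$ covariance matrix. Given the earlier layers, each empirical average above is a mean of bounded i.i.d.\ terms with expectation $\Psi_\psi k_m^{l-1}(x,x')$. Hoeffding's inequality and induction on $l$ therefore give
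\[
\big(\E_{W_0}|K_m(x,x')-K(x,x')|^p\big)^{1/p}\lesssim\sqrt{p/m}\qquad\text{for all }x,x'\text{ and }p\ge2 .
\]
Let $\cK_m$ be the integral operator of $K_m$. Minkowski's inequality and Markov's inequality with $p\asymp\log(mn)$ show that, w.h.p.,
\[
\|\cK_m-\cK\|_{HS}+|\tr(\cK_m-\cK)|\lesssim\sqrt{\iota/m}.
\]
Take $m\asymp\iota^6\lambda^{-2}$ with a large constant, so that the left side is at most $\lambda$. Work also on the event of Proposition~\ref{prop:init}(c).

We then have $\cK+\lambda I\preceq2(\cK_m+\lambda I)$. The closed form of ridge regression gives
\[
\|\bar f_{V_\lambda}-f^*\|_{L^2}^2+\lambda\|V_\lambda\|^2=\lambda\langle f^*,(\cK_m+\lambda I)^{-1}f^*\rangle\le2\lambda\langle w,\cK^{2r}(\cK+\lambda I)^{-1}w\rangle\lesssim\lambda^{2r}.
\]
By \eqref{eq:q}, $q_{V_\lambda}^2\lesssim\beta^2\lambda^{4r-2}/m\lesssim\lambda^{2r}$ on $\cX_0$. Inputs outside $\cX_0$ contribute $O(1/n)$ to the risk. So $U=W_0+V_\lambda$ satisfies $L(U)-L(f^*)+\lambda\|U-W_0\|^2\lesssim\lambda^{2r}$.

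Let $\Pi$ project onto the eigenvectors of $\cK$ with eigenvalue above $\lambda$, and let $k$ be its rank. The capacity condition gives $k+\lambda^{-1}\tr((I-\Pi)\cK)\lesssim\lambda^{-\gamma}$. Since $\Sigma$ and $\cK_m$ have the same nonzero spectrum,
\[
d_\lambda\le k+\lambda^{-1}\tr((I-\Pi)\cK_m)\le2k+1+\lambda^{-1}\tr((I-\Pi)\cK)\lesssim\lambda^{-\gamma}.
\]
Finally, $\iota\eta T\le n$ for large $n$, because $2r+\gamma>1$. Theorem~\ref{thm:fast} now applies with $\cF\asymp\lambda^{2r}=n^{-2r/(2r+\gamma)}$.\qed

\section{Proofs of Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=1$ and $\cX=\{1\}$. Set $W_0^{(N)}=0$ and $W_0^{(N-1)}=0$. If $N\ge3$, set $W_0^{(1)}=\one$ and $W_0^{(l)}=m^{-1/2}\one\one^\top$ for $2\le l\le N-2$. Then $\|h^{N-2}\|=\nu\sqrt m$, where $\nu\in(0,1]$ is obtained by applying $\tanh$ to $1$ exactly $N-2$ times.

Every derivative in Assumption~\ref{a3} is at most $1/m$ in absolute value, so we may take $c_W=\beta=1$. Since $h^{N-1}=0$ and $W_0^{(N)}=0$, both $f_{W_0}$ and $\nabla f_{W_0}$ vanish. Hence $W_t=W_0$ for all $t$, for both algorithms.

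Let $\varrho=R/\sqrt{2m}\le1$. Let $U$ agree with $W_0$ except for
\[
U^{(N-1)}=\varrho\,\one\,\frac{(h^{N-2})^\top}{\|h^{N-2}\|},\qquad U^{(N)}=\frac\varrho{\sqrt m}\,a\one^\top .
\]
Each of these blocks has norm $R/\sqrt2$. At $U$ we have $h^{N-1}=\tanh(\nu\varrho)\one$ and $u^N=\varrho\tanh(\nu\varrho)\,a$. Thus
\[
\epsilon:=f_U(1)=m^{1-c}\tanh\big(s\varrho\tanh(\nu\varrho)\big)\asymp\kappa R^2/\sqrt m,\qquad \epsilon\le1/2 .
\]
Let $P$ be the point mass at $(1,\epsilon+\sqrt{2A})$. We may take $c_y=c_0=2$. Then $L(f^*)=0$, $L(U)=A$, and
\[
L(W_T)-L(U)=\epsilon\sqrt{2A}+\epsilon^2/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mu}]
\textbf{Part (a).} The gradient $\phi_0=\nabla f_0(x)$ at the zero weights does not depend on $x$, and it has norm $\kappa|\sigma(0)\sigma'(0)|$. Lemma~\ref{lem:grad}, with base point $0$, gives
\begin{equation}\label{eq:const}
f_W=f_0+\langle\phi_0,W\rangle+O(m^{3/2-2c-2\mu})\qquad\text{for }\|W\|\le m^{1/2-\mu}.
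\end{equation}
The exponent is negative, because $\mu>3/4-c$.

If $c\ge3/4$, then $|\langle\phi_0,W^*\rangle|\lesssim m^{3/2-2c-\mu}$, and this exponent is negative as well. In this case, and whenever $\phi_0=0$, take $U=0$ and $\eta T=\sqrt n$.

Otherwise $c<3/4$ and $\phi_0\ne0$. Let $U$ be the projection of $W^*$ onto $\phi_0$, and take $\eta T=\sqrt n/\kappa^2$. Since $L(W^*)\le L(0)=O(1)$, \eqref{eq:const} gives $|\langle\phi_0,W^*\rangle|=O(1)$. Hence $\|U\|=O(1/\kappa)$.

In both cases \eqref{eq:const} shows that $\|f_U-f_{W^*}\|_\infty=O(m^{-\delta})$ for some $\delta=\delta(c,\mu)>0$. So $L(U)-L(W^*)=O(m^{-\delta})$. Choose $\eta\asymp1$. By Proposition~\ref{prop:init}(a), $\beta=O(1)$. We have $\tau\le\sqrt n$ and may take $\cE\asymp n^{-1/2}$.

Condition \eqref{eq:width} follows from $m\ge C\iota^{11}n$ in the first case, and from $m^{3-4c}\ge C\iota^{11}n$ in the second. If $k$ is large enough and $m\ge n^k$, the relevant inequality holds for large $n$, and $m^{-\delta}\le n^{-1/2}$. Theorem~\ref{thm:main}(a) gives the claim.

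\textbf{Part (b).} Here $m^{2c-1/2}\le m^{1-2\mu}\le m$. Apply Theorem~\ref{thm:lower} with $N=2$, $A=0$ and $R^2=m^{2c-1/2}$. The comparator $U$ is a risk minimizer of norm at most $m^{1/2-\mu}$, and $\kappa^2R^4/m=1$.
\end{proof}

\end{document}
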